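\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}\def\bbR{\mathbb{R}}\def\bbF{\mathbb{F}}\def\bbE{\mathbb{E}}
\def\cC{{\cal C}}\def\cD{{\cal D}}\def\cE{{\cal E}}\def\cH{{\cal H}}
\def\cN{{\cal N}}\def\cT{{\cal T}}\def\cV{{\cal V}}
\def\HH{{\rm H}}\def\T{{\rm T}}\def\F{{\rm F}}
\def\pjbsvd{{\sc pjbsvd}}\def\jsvd{{\sc jsvd}}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pol}{pol}\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\val}{val}\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The Approximation Threshold of Principal Joint SVD-type Block Diagonalization
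with Boundedly Many Matrices and Bounded Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal joint SVD-type block diagonalization seeks two orthonormal matrices that move as much of the mass of
$N$ given matrices as possible into prescribed diagonal blocks. We determine what fraction of the optimal mass can be
guaranteed in polynomial time when $N$ and the block sizes are bounded by arbitrary constants. It is
$$
\big(8/(3\pi)\big)^4=0.5191\ldots .
$$
For fixed $N$, a fixed bound on the block sizes and fixed $\epsilon>0$, a randomized polynomial-time algorithm attains this ratio
up to $\epsilon$, in expectation, on all real or complex data. Conversely, for every $\epsilon>0$ there is an $N$ for which exceeding the
ratio by $\epsilon$ is NP-hard, already for 1-by-1 blocks and real positive semidefinite matrices.
The same threshold holds for principal joint block diagonalization of positive semidefinite matrices.
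Under the Small-Set Expansion Hypothesis, no ratio independent of $N$ survives if the block sizes are unbounded.

\bigskip\noindent
{\bf Keywords:} principal joint SVD-type block diagonalization, joint SVD, polar decomposition, NPDo,
approximation algorithm, hardness of approximation

\smallskip\noindent
{\bf Mathematics Subject Classification} 15A23; 60B20; 68Q17; 68W25; 90C22; 90C26
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Several matrices rarely share their singular vectors. Principal joint SVD-type block diagonalization (\pjbsvd),
introduced by Li, Wang and Yang \cite{lwy}, asks for the best substitute.
Let $\bbF$ be $\bbR$ or $\bbC$, let $B_1,\dots,B_N\in\bbF^{n_1\times n_2}$, and let $\tau_k=(k_1,\dots,k_t)$ be a partition of
$k\le\min\{n_1,n_2\}$. With $\STM{k}{n}=\{P\in\bbF^{n\times k}:P^{\HH}P=I_k\}$, the problem is
\begin{equation}\label{eq:opt}
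f_*:=\max_{U\in\STM{k}{n_1},\,V\in\STM{k}{n_2}}
\Big\{f(U,V):=\sum_{\ell=1}^N\sum_{i=1}^t\|U_i^{\HH}B_{\ell}V_i\|_{\F}^2\Big\},
\end{equation}
where $U=[U_1,\dots,U_t]$ and $V=[V_1,\dots,V_t]$ are partitioned according to $\tau_k$.
The case of all $k_i=1$ is the joint SVD (\jsvd) of signal processing \cite{cpp,sato}.

The methods in \cite{cpp,lwy,sato} are local. The NPDo approach of \cite{lwy} replaces $U$ and $V$ in turn by the orthonormal polar
factors of the partial gradients of $f$. This never decreases $f$, but the experiments there end at different objective values,
and a local maximizer can be arbitrarily poor. For $k=1$, $B_1=\diag(1,0)$ and $B_2=\diag(0,M)$ with $M>1$, the pair
$(e_1,e_1)$ is a local maximizer of value $1$, while $f_*=M^2$. The SVD of the best single $B_\ell$ always captures $f_*/N$.
So how much of the principal mass $f_*$ can an efficient method be sure to capture?

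We answer this question for boundedly many matrices and bounded blocks. The dimensions $n_1,n_2$ and the number of columns $k$ are
unrestricted. Throughout,
$$
\alpha:=\frac{8}{3\pi},\qquad \alpha^4=0.5191\ldots .
$$
\begin{itemize}
\item For fixed $N$, $b$ and $\epsilon>0$, a randomized polynomial-time algorithm captures $(\alpha^4-\epsilon)f_*$ in expectation
      whenever all $k_i\le b$ (Theorem~\ref{thm:alg}). Nothing is assumed about the $B_\ell$.
      The degree of the polynomial depends on $N$, $b$ and $\epsilon$.
\item For every $\epsilon>0$ there is an $N$ for which approximating $f_*$ within the ratio $\alpha^4+\epsilon$ is NP-hard,
      already for \jsvd\ of real positive semidefinite matrices (Theorem~\ref{thm:hard}).
\end{itemize}
Hence for each $b\ge1$, unless ${\rm NP}\subseteq{\rm BPP}$, the supremum of the ratios attainable for every fixed $N$ is exactly $\alpha^4$.
For a particular $N$ a better ratio may be possible, as $N=1$ shows. The same threshold holds for the one-sided problem of \cite{llwz} on positive
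semidefinite data. Under standard complexity hypotheses, neither the bound on $N$ nor the bound on the blocks can be dropped
(subsection~\ref{ssec:ext}).

Yang \cite{yang} gave approximation algorithms for orthogonal low-rank tensor approximation, which includes \jsvd, with ratios that depend on the
problem size. Constant ratios are known for \emph{quadratic} objectives. For bilinear forms in two unitary matrices the ratio $1/2$ is attained in
\cite{nrv} and shown to be optimal in \cite{brs}. This would give $1/4$ for \eqref{eq:opt} if the optimal diagonal blocks were known in advance.
Cory-Wright and Pauphilet \cite{cwp} obtain $1/3$ for convex quadratic forms on a Stiefel manifold, by taking the polar factor of a Gaussian
sample from a semidefinite program (SDP). Bandeira, Kennedy and Singer \cite{bks} had used polar rounding for the little Grothendieck problem over the
orthogonal and unitary groups, where the ratio tends to $\alpha^2$ as the order grows. Our rounding follows \cite{bks,cwp}, and our SDP is a two-sided relative of those in
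\cite{cwp,gbb}.

Those analyses of polar rounding need a positive semidefinite quadratic form, whereas \eqref{eq:opt} is quartic and two-sided. We show that the
nonlinear parts of two \emph{correlated} polar factors asymptotically make a nonnegative contribution, whatever the $B_\ell$ are.
The hardness proof follows the plan of Feige's theorem on maximum coverage \cite{feige}, with orthonormal bases in place of partitions.
Its main difficulty is that, with $N$ bounded, a column of $U$ can be spread over many vertices of the underlying graph.

The paper proceeds as follows. Section~\ref{sec:polar} proves the inequality for polar factors. Section~\ref{sec:alg} presents and analyzes the
algorithm. Section~\ref{sec:hard} proves the hardness results, and section~\ref{sec:concl} concludes.

{\bf Notation.}
$\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\tr}$ are the spectral, Frobenius and trace norms, and $\|Z\|_{(k)}$ is the Euclidean norm of the $k$
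largest singular values of $Z$. A \emph{contraction} is a matrix with $\|Z\|_2\le1$. We write $\langle X,Y\rangle=\Re\tr(Y^{\HH}X)$,
$[R]=\{1,\dots,R\}$, $\preceq$ for the semidefinite order, and $|\cdot|$ for the Euclidean norm of a vector or of a tuple of matrices.
Complex random matrices are jointly Gaussian if all their real and imaginary parts are. Inputs to algorithms have rational real and imaginary parts.

\section{Polar Factors of Gaussian Matrices}\label{sec:polar}
Let $\rho$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. Then $\int|x|\,d\rho=\alpha$.
The orthonormal polynomials of $\rho$ are given by $\psi_0=1$, $\psi_1=x$ and $x\psi_p=\psi_{p+1}+\psi_{p-1}$.
Put $c_p(\varphi)=\int\varphi\psi_p\,d\rho$.

The next lemma is an instance of the intrinsic freeness principle of Bandeira, Boedihardjo and van Handel \cite{bbvh}. Step 1 of its proof is an
estimate of Buchholz \cite{buchholz}, and Step 2 adapts the crossing estimate of \cite{bbvh}.

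\begin{lemma}\label{lm:cheb}
For every continuous $\varphi:\bbR\to[-1,1]$ and every $\epsilon>0$ there is a $\sigma>0$ with the following property.
Let $G$ be a centered Hermitian Gaussian matrix of any order such that
$$
\bbE G^2=I,\qquad \bbE|\tr(GZ)|^2\le\sigma^2\|Z\|_{\F}^2\quad\mbox{for all complex $Z$},
$$
and let $\cE(Z)=\bbE[GZG]$. Then for every $Z$ and every unitarily invariant norm,
\begin{equation}\label{eq:cheb}
\Big\|\bbE[\varphi(G)Z\varphi(G)]-\sum_{p\ge0}c_p(\varphi)^2\cE^p(Z)\Big\|\le\epsilon\|Z\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $G=\sum_ag_aA_a$ with Hermitian $A_a$ and independent real standard Gaussians $g_a$. The hypotheses say that $\sum_aA_a^2=I$ and, by duality, that
$\|\sum_az_aA_a\|_{\F}\le\sigma|z|$ for all complex vectors $z$. We first treat the spectral norm, with $\|Z\|_2\le1$.

\emph{Step 1.} Consider a product whose factors are deterministic matrices and Gaussian matrices $\sum_ag_aA_a'$, where the $A_a'$ are Hermitian and
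$\sum_a(A_a')^2=I$. The family $(A_a')$ may vary between factors, and independent copies of $(g_a)$ are allowed.
Wick's formula writes the expectation as a sum over pairings. We claim that each term has norm at most the product of the norms of the deterministic factors.
To see this, give each pair its own auxiliary tensor factor. Replace the left member of the pair by $\sum_aA_a'\otimes e_0e_a^{\T}$ and the right member by
$\sum_aA_a'\otimes e_ae_0^{\T}$. These are contractions, and the term is the compression of the resulting product to $e_0\otimes\dots\otimes e_0$.

\emph{Step 2.} In $\bbE[G^rZG^s]$, a pairing with a crossing contributes $O_{r,s}(\sigma^2)$. Indeed, between unit vectors $x$ and $y$ its term is
$$
\sum_{a,a'}\bbE\,x^{\HH}Z_0A_aZ_1A_{a'}Z_2A_aZ_3A_{a'}Z_4y
=\bbE\sum_{i,j}e_i^{\T}Z_1C_jZ_2D_iZ_3e_j .
$$
Here $Z_0,\dots,Z_4$ are products of $Z$ and of independent copies of $G$, one copy for each remaining pair, and
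$$
C_j=\sum_a(e_j^{\T}A_aZ_4y)A_a,\qquad D_i=\sum_a(x^{\HH}Z_0A_ae_i)A_a .
$$
By the Cauchy--Schwarz inequality, the squared modulus of the term is at most
$$
\Big(\bbE\sum_j\|Z_1C_j\|_{\F}^2\Big)\Big(\bbE\sum_i\|Z_2D_iZ_3\|_{\F}^2\Big).
$$
The deterministic linear maps $Z_4y\mapsto(C_j)_j$ and $(x^{\HH}Z_0)^{\T}\mapsto(D_i)_i$ have norm at most $\sigma$.
Left and right multiplication by $G$ are Gaussian operators of the kind allowed in Step 1, and so is $G^{\T}$.
Hence each of the two expectations is $O_{r,s}(\sigma^2)$.

\emph{Step 3.} Since $\cE(I)=I$, a noncrossing pairing in which exactly $p$ pairs enclose $Z$ contributes $\cE^p(Z)$.
There are $c_p(x^r)c_p(x^s)$ such pairings, because by the recurrence $c_p(x^r)$ counts the nonnegative $\pm1$ paths of length $r$ from $0$ to $p$.
So \eqref{eq:cheb} holds for any real polynomial $h$ in place of $\varphi$, with error $O_h(\sigma^2)$. Also
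$\bbE G^r=(\int x^rd\rho)I+O_r(\sigma^2)$.

Apply the method of moments to the expected spectral measure of $G$ at an arbitrary unit vector. It gives
$\|\bbE(\varphi-h)^2(G)\|_2\to\int(\varphi-h)^2d\rho$ as $\sigma\to0$, uniformly in $G$.
For Hermitian random matrices $S$ and $T$ we have $\|\bbE[SZT]\|_2^2\le\|\bbE S^2\|_2\|\bbE T^2\|_2$. In particular $\|\cE^p(Z)\|_2\le1$.
Choosing first $h$ close to $\varphi$ in $L^2(\rho)$, and then $\sigma$ small, proves \eqref{eq:cheb} for the spectral norm.

\emph{Step 4.} The linear map of $Z$ on the left of \eqref{eq:cheb} is self-adjoint, so the bound also holds for the trace norm.
The $j$th Ky Fan norm of $Z$ equals $\min\{\|Z'\|_{\tr}+j\|Z''\|_2:Z=Z'+Z''\}$. So the bound holds for all Ky Fan norms, and hence for all unitarily
invariant norms.
\end{proof}

For $0<\epsilon<1/2$, let $\pol_\epsilon(X)$ be obtained from the SVD of $X$ by replacing each singular value $s$ with $\min\{1,s/\epsilon\}$.
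This contraction is a Lipschitz version of the orthonormal polar factor.

\begin{theorem}\label{thm:polar}
For every $\epsilon\in(0,1/2)$ there is a $\sigma>0$ with the following property. Let $X,Y$ be centered, jointly Gaussian $n\times n$ matrices such that
$$
\bbE XX^{\HH}=\bbE X^{\HH}X=I,\qquad\bbE|\tr(Z^{\HH}X)|^2\le\sigma^2\|Z\|_{\F}^2\quad\mbox{for all $Z$},
$$
and likewise for $Y$. Let $\eta(B)=\bbE[X^{\HH}BY]$. If $\rank\eta(B)\le k$, then
$$
\big\langle\eta(B),\,\bbE[\pol_\epsilon(X)^{\HH}B\pol_\epsilon(Y)]\big\rangle
\ge\|\eta(B)\|_{\F}\Big((\alpha-\epsilon)^2\|\eta(B)\|_{\F}-\epsilon\|B\|_{(k)}\Big).
$$
\end{theorem}

\begin{proof}
Let $\varphi$ be the odd extension of $\min\{1,s/\epsilon\}$. Its even coefficients vanish, and $c_1(\varphi)\ge\alpha-\epsilon$. The matrix
$$
G=\diag\left(\begin{bmatrix}0&X\\X^{\HH}&0\end{bmatrix},\begin{bmatrix}0&Y\\Y^{\HH}&0\end{bmatrix}\right)
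$$
satisfies the hypotheses of Lemma~\ref{lm:cheb} with $2\sigma$ in place of $\sigma$. Let $Z$ have $B$ as its $(1,3)$ block and zeros elsewhere.
The adjoint of $\eta$ is $\eta^*(D)=\bbE[XDY^{\HH}]$, so the $(2,4)$ block of \eqref{eq:cheb} gives
$$
\bbE[\pol_\epsilon(X)^{\HH}B\pol_\epsilon(Y)]=\sum_{p\ge0}c_{2p+1}(\varphi)^2(\eta\eta^*)^p\eta(B)+E,\qquad\|E\|_{(k)}\le\epsilon\|B\|_{(k)}.
$$
Take the inner product with $\eta(B)$. Every term of the series is nonnegative because $\eta\eta^*$ is positive semidefinite, so we may keep only $p=0$.
Finally, $|\langle\eta(B),E\rangle|\le\|\eta(B)\|_{\F}\|E\|_{(k)}$ by von Neumann's trace inequality.
\end{proof}

\section{An Approximation Algorithm for \pjbsvd}\label{sec:alg}
In this section $N$ and $b$ are fixed, all $k_i\le b$, and $0<\epsilon<1/2$. Constants in $O(\cdot)$ depend only on $N$ and $b$.
We scale the data so that $\max_\ell\|B_\ell\|_{(k)}=1$. Then $\|B_\ell\|_2\le1$ and $1\le f_*\le N$.
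Write $B[X,Y]$ for the tuple $(X^{\HH}B_\ell Y)_{\ell=1}^N$, so that $f(U,V)=\sum_i|B[U_i,V_i]|^2$.

\subsection{The ingredients}
\emph{Contractions suffice.} The function $f$ is convex in $U$, and an orthonormal polar factor of $\nabla_Uf$ maximizes
$\langle\nabla_Uf,\cdot\rangle$ over all contractions. The same holds for $V$. Hence one Gauss--Seidel sweep of NPDo turns any pair of contractions
into a feasible pair without decreasing $f$; compare \cite[Theorem~3.1]{lwy}.

\emph{Boundedly many blocks are easy.} Bienstock \cite[Theorem~1.3]{bienstock}, building on work of Barvinok, considers the optimization of a quadratic function subject to a
fixed number of quadratic inequalities, at least one of them strictly convex. He shows that, if the problem is feasible, a $\delta$-feasible point with value at most $\delta$ worse than the
optimum can be found in time polynomial in the input size and $\log(1/\delta)$. For bounded $k$, problem \eqref{eq:opt} has this form: take the entries of the
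$B[U_i,V_i]$ as additional variables and add a redundant ball constraint. After re-orthonormalization we obtain a feasible pair that is optimal up to $\epsilon$.

\emph{Nets.} Take $\sigma$ from Theorem~\ref{thm:polar} and an integer $m\ge b/\sigma^2$. For each $p\le b$ fix an $(\epsilon/2)$-net in the unit ball of
$(\bbF^{p\times p})^N$. Let $L$ be the total size of these nets and let $\varrho=\epsilon/(mL)$. Let $\cN_p$ be the union of the copies of the $p$th net scaled by
$2^{-s}\varrho$, for integers $0\le s\le\log_2t$. Every $D\in(\bbF^{p\times p})^N$ with $\varrho/t\le|D|\le\varrho$ is then within $\epsilon|D|$ of $\cN_p$, and
\begin{equation}\label{eq:net}
\sum_p\sum_{w\in\cN_p}|w|\le2\epsilon/m .
\end{equation}
With $J=\lceil1/\epsilon\rceil$, fix integers $0=r_0<r_1<\dots<r_J$ such that
\begin{equation}\label{eq:r}
\sqrt{N/r_{j+1}}\le\min\{\varrho,\ \epsilon/(r_j+1)\}.
\end{equation}
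The numbers $m$, $L$ and $r_J$ depend only on $N$, $b$ and $\epsilon$.

\emph{The relaxation.} Let $C_1,\dots,C_N\in\bbF^{n_1\times n_2}$ and $\cH\subseteq[t]$ be given. For every $p$ and every $w\in\cN_p$ we choose a number $t_w\ge0$ and a random pair
$(X_w,Y_w)\in\bbF^{n_1\times p}\times\bbF^{n_2\times p}$ to solve
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max\ &\sum_wt_w\big(2\langle w,\bbE\,C[X_w,Y_w]\rangle-|w|^2\big)\\
\mbox{s.t. }\ &\bbE X_w^{\HH}X_w=\bbE Y_w^{\HH}Y_w=I_p,\qquad\sum_{w\in\cN_p}t_w\le\#\{i\notin\cH:k_i=p\},\\
&\sum_wt_w\bbE X_wX_w^{\HH}\preceq I,\qquad\sum_wt_w\bbE Y_wY_w^{\HH}\preceq I .
\end{aligned}
\end{equation}
This is an SDP of polynomial size. Its variables are $t_w$ and $t_w$ times the second-moment matrix of the real coordinates of $(X_w,Y_w)$.
Its feasible set is bounded. Once the unavailable sizes $p$ are omitted, small $t_w$ and isotropic pairs give a strictly feasible point.

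\subsection{The algorithm and its analysis}
Algorithm~\ref{alg:main} treats a bounded set $\cH$ of heavy blocks directly and obtains the other blocks by rounding \eqref{eq:sdp}.

\begin{algorithm}[ht]
\caption{Polar rounding for \eqref{eq:opt}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $B_1,\dots,B_N$, scaled as above, and $\tau_k$ with all $k_i\le b$;
\ENSURE a feasible pair for \eqref{eq:opt}.
\FOR{each $\cH\subseteq[t]$ with at most $r_J$ elements}
\STATE solve \eqref{eq:opt} for the blocks in $\cH$ alone, up to $\epsilon$, to get $(U_i,V_i)_{i\in\cH}$; let $P$ and $Q$ be the orthogonal projectors onto the
       spans of these $U_i$ and these $V_i$;
\STATE set $C_\ell=(I-P)B_\ell(I-Q)$ and find a feasible point of \eqref{eq:sdp} that is optimal up to $\epsilon$;
\STATE assign to each $w\in\cN_p$ its own $t_w'=m\lfloor t_w/m\rfloor$ blocks $i\notin\cH$ of size $p$; call these blocks \emph{active}, and let $k'$ be their total size;
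\STATE with $n=\max\{n_1,n_2\}+m$, pad the $X_w,Y_w$ with zeros to $n$ rows and the $C_\ell$ to order $n$; in the active blocks of columns of two $n\times n$ matrices $X,Y$, place
       independent centered Gaussian pairs with the second moments of the corresponding $(X_w,Y_w)$;
\STATE fill the other columns of $X$ with centered Gaussian vectors of covariance $(I_n-\sum_wt_w'\bbE X_wX_w^{\HH})/(n-k')$, and likewise for $Y$, all independently;
\STATE for active $i$, let $U_i$ be $I-P$ times the first $n_1$ rows of block $i$ of $\pol_\epsilon(X)$, and form $V_i$ likewise from $Q$ and $Y$; set the remaining blocks to zero;
\STATE apply one Gauss--Seidel sweep of NPDo to $(U,V)$;
\ENDFOR
\RETURN the best pair found.
\end{algorithmic}
\end{algorithm}

We describe the algorithm in exact arithmetic. Polynomially many bits suffice, because $\pol_\epsilon$ is Lipschitz and Line~8 only needs approximate maximizers
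of linear functions.

\begin{theorem}\label{thm:alg}
For fixed $N$, $b$ and $\epsilon$, Algorithm~\ref{alg:main} runs in polynomial time. For all $B_\ell\in\bbF^{n_1\times n_2}$ and all $\tau_k$ with $\max_ik_i\le b$, its output satisfies
$$
\bbE f(U,V)\ge\big(\alpha^4-O(\epsilon)\big)f_*,
$$
where the implied constant depends only on $N$ and $b$.
\end{theorem}

\begin{proof}
There are at most $(t+1)^{r_J}$ sets $\cH$, and each takes polynomial time. It suffices to prove the bound for one of them.

Let $(U^*,V^*)$ be a maximizer, put $D_i=B[U_i^*,V_i^*]$, and number the blocks so that $|D_1|\ge|D_2|\ge\cdots$. Then $|D_i|^2\le N/i$.
For some $j<J$, the blocks with $r_j<i\le r_{j+1}$ carry total mass at most $\epsilon N$. Take $\cH=\{i\in[t]:i\le r_j\}$.
Call $i$ \emph{light} if $i>r_{j+1}$ and $|D_i|\ge\varrho/t$. Let $f_{\rm h}$ and $f_{\rm l}$ be the sums of $|D_i|^2$ over $\cH$ and over the light blocks. Then
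$$
f_{\rm h}+f_{\rm l}\ge f_*-O(\epsilon),
$$
and Line 2 captures at least $f_{\rm h}-\epsilon$.

We next bound the value of \eqref{eq:sdp} from below. By \eqref{eq:r}, each light $D_i$ has a net point $w_i$ with $|w_i-D_i|\le\epsilon|D_i|$, and $|w_i|\le2\epsilon/(r_j+1)$.
Let $t_w$ be the number of light $i$ with $w_i=w$, and let $(X_w,Y_w)$ be uniformly distributed over the corresponding pairs $(U_i^*,V_i^*)$.
This is feasible, and its value is
$$
\sum_{i\ \rm light}\big(2\langle w_i,C[U_i^*,V_i^*]\rangle-|w_i|^2\big)
\ge\sum_{i\ \rm light}\big(|D_i|^2-|D_i-w_i|^2\big)-2\max_i|w_i|\sum_\ell\|B_\ell-C_\ell\|_{\tr}.
$$
Since $\|B_\ell-C_\ell\|_{\tr}\le2br_j$, the right-hand side is at least $f_{\rm l}-O(\epsilon)$.

Now consider the solution computed at Line 3. Each $\bbE[X_w^{\HH}C_\ell Y_w]$ is a contraction, so $|\bbE\,C[X_w,Y_w]|\le\sqrt{Nb}$.
By \eqref{eq:net}, replacing $t_w$ by $t_w'$ lowers the objective by at most $O(\epsilon)$. By independence,
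$\eta(C_\ell)=\bbE[X^{\HH}C_\ell Y]$ vanishes outside the active diagonal blocks. Using $|z|^2\ge2\langle w,z\rangle-|w|^2$, we get
\begin{equation}\label{eq:eta}
\sum_\ell\|\eta(C_\ell)\|_{\F}^2=\sum_wt_w'\,|\bbE\,C[X_w,Y_w]|^2\ge f_{\rm l}-O(\epsilon).
\end{equation}

We check the hypotheses of Theorem~\ref{thm:polar}. The covariance at Line 6 has trace $1$, so $\bbE XX^{\HH}=\bbE X^{\HH}X=I$.
Every column $x$ of $X$ is one of at least $m$ identically distributed columns, so $\bbE xx^{\HH}\preceq I/m$.
The columns fall into independent groups of size at most $b$. Hence $\bbE|\tr(Z^{\HH}X)|^2\le(b/m)\|Z\|_{\F}^2\le\sigma^2\|Z\|_{\F}^2$.
The same holds for $Y$. Finally, $\rank\eta(C_\ell)\le k$ and $\|C_\ell\|_{(k)}\le1$.

For active $i$, the matrix $U_i^{\HH}B_\ell V_i$ at Line 7 is the $i$th diagonal block of $\pol_\epsilon(X)^{\HH}C_\ell\pol_\epsilon(Y)$.
Jensen's inequality, the Cauchy--Schwarz inequality and Theorem~\ref{thm:polar} give
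$$
\bbE\sum_{i\ \rm active}|B[U_i,V_i]|^2\ge\sum_\ell\Big((\alpha-\epsilon)^2\|\eta(C_\ell)\|_{\F}-\epsilon\Big)_+^2\ge\alpha^4f_{\rm l}-O(\epsilon).
$$
The last step uses \eqref{eq:eta} and $(x-\epsilon)_+^2\ge(1-\epsilon)x^2-\epsilon$ for $x\ge0$.

The active columns of $U$ form a contraction and are orthogonal to the orthonormal columns in $\cH$. So $U$ is a contraction, and so is $V$.
Line 8 therefore does not decrease $f$. Altogether $\bbE f\ge f_{\rm h}+\alpha^4f_{\rm l}-O(\epsilon)\ge\alpha^4f_*-O(\epsilon)$, and $f_*\ge1$.
\end{proof}

Since $f\le f_*$, independent repetitions give the same guarantee with high probability. Further Gauss--Seidel sweeps of NPDo preserve it.

\section{Hardness Analysis}\label{sec:hard}
In this section $W_0,\dots,W_R$ are independent Haar-distributed real orthogonal matrices of order $N$. For a matrix $Z$ made of $N\times N$ square blocks,
$\av(Z)$ is the average of its $N$ diagonal blocks. If $w$ is uniform on the unit sphere of $\bbR^N$, then $w^{\T}Mw$ has mean $\tr(M)/N$ and variance at most
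$2\|M\|_{\F}^2/N^2$. Entry by entry, this shows that $Z_w=(w^{\T}\otimes I)Z(w\otimes I)$ satisfies
\begin{equation}\label{eq:var}
\bbE Z_w=\av(Z),\qquad\bbE\|Z_w-\av(Z)\|_{\F}^2\le2\|Z\|_{\F}^2/N^2 .
\end{equation}

\subsection{A trace-norm inequality}
The constant $\alpha$ enters through the following lemma. In it, $\nu$ measures the influence of the individual summands.

\begin{lemma}\label{lm:haar}
Let $n=Nq$. Let $A_1,\dots,A_R$ be complex matrices of one size with $n$ rows, and let $\Pi$ be an orthogonal projector on $\bbC^q$. Put
$$
S=\sum_\beta A_\beta^{\HH}A_\beta,\qquad\Xi_\beta=A_\beta(I+S)^{-1}A_\beta^{\HH},\qquad
\nu^2=\frac1q\sum_\beta\|\Pi\av(\Xi_\beta)\Pi\|_{\F}^2+\frac{2R}N .
$$
For every $\epsilon\in(0,1)$ there is a $C_\epsilon$, depending only on $\epsilon$, such that $Y=\sum_\beta(W_\beta\otimes\Pi)A_\beta$ satisfies
$$
\bbE\|Y\|_{\tr}\le\frac\alpha4n+(1+\epsilon)\frac{3\alpha}4\tr S^{2/3}+\epsilon(n+\tr S)+C_\epsilon\Big(\nu\sqrt{n\tr S}+\frac{\tr S}N\Big).
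$$
\end{lemma}

\begin{proof}
Let $w_{\beta i}^{\T}$ be row $i$ of $W_\beta$, and put $a_{\beta i}=(w_{\beta i}^{\T}\otimes\Pi)A_\beta$. The $i$th block row of $Y$ is $Y_i=\sum_\beta a_{\beta i}$, and
\begin{equation}\label{eq:aS}
\sum_{\beta,i}a_{\beta i}^{\HH}a_{\beta i}\preceq S .
\end{equation}
Fix $\delta>0$. Put $\kappa=\delta(1+\delta)$, $\omega=\min\{1,\epsilon\delta\}$ and $g(\delta)=\log(1+\delta)-\delta/(1+\delta)$.

\emph{Step 1: adding one block row at a time.} For $0\le j\le N$ let
$$
\Phi_j=\log\det\Big(I+\kappa\sum_{i\le j}Y_i^{\HH}Y_i+\delta(1+\epsilon-j/N)S\Big).
$$
Fix $j\ge1$ and let $L=I+\kappa\sum_{i<j}Y_i^{\HH}Y_i+\delta(1+\epsilon-j/N)S$. Then $L\succeq I+\epsilon\delta S\succeq\omega(I+S)$.
From $\log(1+x)\le g(\delta)+x/(1+\delta)$ and $\log(1+x)\ge x-x^2$ for $x\ge0$, we get
\begin{subequations}\label{eq:step}
\begin{align}
\Phi_j-\log\det L&=\log\det(I_q+\kappa Y_jL^{-1}Y_j^{\HH})\le q\,g(\delta)+\delta\tr(Y_jL^{-1}Y_j^{\HH}),\\
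\Phi_{j-1}-\log\det L&\ge\frac\delta N\tr(L^{-1}S)-\frac{\delta\tr S}{\epsilon N^2}.
\end{align}
\end{subequations}

\emph{Step 2: comparing the two traces.} Let $e_{\beta i}=\bbE\tr(a_{\beta i}L^{-1}a_{\beta i}^{\HH})$. The matrix $L$ involves only rows $i<j$.
Changing the sign of one $w_{\beta j}$ shows that $\bbE\tr(Y_jL^{-1}Y_j^{\HH})=\sum_\beta e_{\beta j}$. By exchangeability, $e_{\beta i}=e_{\beta j}$ for $i\ge j$.

For $i<j$, exchange rows $i$ and $j$ of $W_\beta$. With $a=a_{\beta j}$ and $\Delta=a_{\beta j}-a_{\beta i}$, this changes $Y_i$ into $Y_i'=Y_i+\Delta$ and $L$ into
$L'=L+\kappa(Y_i^{\HH}\Delta+\Delta^{\HH}Y_i')$. The exchange preserves the joint law of the $W$'s, so
$$
e_{\beta j}-e_{\beta i}=\bbE\tr\big(a(L^{-1}-L'^{-1})a^{\HH}\big)
=\kappa\,\bbE\tr\big(aL^{-1}Y_i^{\HH}\cdot\Delta L'^{-1}a^{\HH}+aL^{-1}\Delta^{\HH}\cdot Y_i'L'^{-1}a^{\HH}\big).
$$
Since $L\succeq I+\kappa Y_i^{\HH}Y_i$, we have $\|aL^{-1}Y_i^{\HH}\|_{\F}\le\kappa^{-1/2}\|a\|_{\F}$. The same bound holds for $Y_i'L'^{-1}a^{\HH}$.
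For the other two factors put $\xi_{\beta r}=\|a_{\beta r}(I+S)^{-1}a_{\beta r}^{\HH}\|_{\F}$. For any rows $r,s$,
$$
\|a_{\beta r}L^{-1}a_{\beta s}^{\HH}\|_{\F}^2\le\|a_{\beta r}L^{-1}a_{\beta r}^{\HH}\|_{\F}\,\|a_{\beta s}L^{-1}a_{\beta s}^{\HH}\|_{\F}\le\omega^{-2}\xi_{\beta r}\xi_{\beta s},
$$
and likewise with $L'$. Consequently
$$
|e_{\beta j}-e_{\beta i}|\le4\sqrt\kappa\,\omega^{-1}\big(\bbE\|a_{\beta1}\|_{\F}^2\big)^{1/2}\big(\bbE\xi_{\beta1}^2\big)^{1/2}.
$$
By \eqref{eq:aS}, $\sum_\beta\bbE\|a_{\beta1}\|_{\F}^2\le\tr S/N$. By \eqref{eq:var} and $\Xi_\beta\preceq I$, we have $\sum_\beta\bbE\xi_{\beta1}^2\le q\nu^2$.
Average over $i$, sum over $\beta$, and use \eqref{eq:aS} again:
$$
\bbE\tr(Y_jL^{-1}Y_j^{\HH})\le\frac1N\bbE\tr(L^{-1}S)+4\sqrt\kappa\,\omega^{-1}\nu\sqrt{q\tr S/N}.
$$
Insert this in \eqref{eq:step} and sum over $j$. Since $\log\det(I+\kappa Y^{\HH}Y)\le\Phi_N$, we obtain
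\begin{equation}\label{eq:logdet}
\bbE\log\det(I+\kappa Y^{\HH}Y)\le n\,g(\delta)+\log\det\big(I+\delta(1+\epsilon)S\big)
+\frac{4\delta\sqrt\kappa}\omega\,\nu\sqrt{n\tr S}+\frac{\delta\tr S}{\epsilon N}.
\end{equation}

\emph{Step 3: integration.} We have $\|Y\|_{\tr}=\pi^{-1}\int_0^\infty\log\det(I+u^{-2}Y^{\HH}Y)\,du$. As $\bbE\|Y\|_{\F}^2\le\tr S$, Jensen's and Bernoulli's inequalities bound
the expected integrand by $(n+\tr S)\log(1+u^{-2})$. So the part of the integral outside a compact subinterval of $(0,\infty)$, depending only on $\epsilon$, is at most
$\epsilon(n+\tr S)$. On that subinterval use \eqref{eq:logdet} with $\delta(1+\delta)=u^{-2}$. Its last two terms give the term with $C_\epsilon$.

The first two terms are nonnegative, so we may integrate them over all $u>0$. Integrate by parts and substitute $y^2=\delta/(1+\delta)$, for which $u\,d\delta=2\,dy/(1-y^2)$. This yields
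$$
\frac1\pi\int_0^\infty g(\delta)\,du=\frac2\pi\int_0^1y^2dy=\frac\alpha4,\qquad
\frac1\pi\int_0^\infty\log(1+\delta x)\,du=\frac{3\alpha}4\int_0^1\frac{x\,dy}{1+(x-1)y^2}.
$$
It remains to show that the last integral is at most $x^{2/3}$ for $x>0$. This is a form of the classical Adamovi\'c--Mitrinovi\'c and Lazarevi\'c inequalities.
With $z=1+(x-1)y^2$, the arithmetic--geometric mean inequality gives
$$
\frac d{dy}\big(yz^{-1/3}\big)=\tfrac13z^{-1/3}+\tfrac23z^{-4/3}\ge z^{-1}.
$$
Integrating over $[0,1]$ gives $\int_0^1z^{-1}dy\le x^{-1/3}$, as needed.
\end{proof}

\subsection{Two deterministic constructions}
A maximizer of $f$ depends on the data, so Lemma~\ref{lm:haar} cannot be applied to it directly. We need fixed orthogonal matrices that behave like Haar matrices
against \emph{all} block diagonal matrices, with blocks of any order. In the language of \cite{voiculescu}, they are asymptotically free from all of these matrices at once.

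\begin{lemma}\label{lm:free}
Let $R,p,N_0\ge1$ be integers and $\epsilon>0$. There are arbitrarily large multiples $N$ of $N_0$ for which there exist rational orthogonal matrices $O_0,\dots,O_R$ of order $N$ with the following
property. Let $q\ge1$ be arbitrary. Let $\Omega(O)$ be a product of at most $p$ factors, each either some $O_\beta^{\pm1}\otimes I_q$ or a block diagonal contraction with $N$ blocks of order $q$. Then
\begin{enumerate}[{\rm (a)}]
\item $|\tr\Omega(O)-\bbE\tr\Omega(W)|\le\epsilon Nq$;
\item every off-diagonal block of $\Omega(O)$ has spectral norm at most $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $d$ and take independent uniform permutation matrices $P_{\beta s}$ of order $N$, for $0\le\beta\le R$ and $s\in[d]$. We use two known facts about them as $N\to\infty$.
First, the norm of a fixed polynomial in these matrices and their inverses, restricted to ${\bf 1}^\perp$, converges in probability to its norm in the regular
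representation of the free group \cite{bc}. For $\sum_s(P_{\beta s}\pm P_{\beta s}^{\T})$ the limit is $2\sqrt{2d-1}$.
Second, the numbers of cycles of bounded length in the graph generated by all the $P_{\beta s}$ converge to independent Poisson variables \cite{djpp}. So the girth exceeds $d$ with probability bounded away from $0$.

For all large $N$ we can therefore fix the $P_{\beta s}$ so that those norms are at most $2\sqrt{2d}$ and no nontrivial reduced word of length at most $d$ in them has a fixed point.
We take $N\ge d$ and let $d\to\infty$. Put
$$
\Gamma_\beta=(2d)^{-1/2}\sum_s(P_{\beta s}-P_{\beta s}^{\T}),\qquad\mbox{so that }\|\Gamma_\beta\|_2\le2 .
$$
Consider a product $\Gamma_{\beta_1}D_1\cdots\Gamma_{\beta_r}D_r$ with $r\le d/2$ fixed, where the $D_i$ are block diagonal contractions and we omit $\otimes I_q$.
Expand it into $(2d)^r$ terms, indexed by words in the letters $P_{\beta s}^{\pm1}$ and having coefficients $\pm(2d)^{-r/2}$.
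All words that contribute to a given block reduce to the same reduced word. For an off-diagonal block that word is nonempty, so only $O_r(d^{(r-1)/2})$ words contribute.
Thus every off-diagonal block has norm $O_r(d^{-1/2})$.

A word contributes to the diagonal exactly when its letters can be matched in mutually inverse pairs by a noncrossing pairing. Only $O_r(d^{r/2-1})$ words admit two such pairings.
So, up to $O_r(1/d)$, the block diagonal part is a sum over the noncrossing pairings that join equal indices $\beta$. The term of a pairing is evaluated from the innermost pair outward by the maps
$$
D\mapsto-\frac1{2d}\sum_s\big(P_{\beta s}DP_{\beta s}^{\T}+P_{\beta s}^{\T}DP_{\beta s}\big).
$$
These maps preserve the set of block diagonal contractions. By the norm bound on ${\bf 1}^\perp$, they differ there from $D\mapsto-I_N\otimes\av(D)$ by $O(\sqrt{Nq/d})$ in the Frobenius norm.
Let $M$ be the normalized trace obtained by using the latter map throughout. The normalized trace of our product is $M+O_r(d^{-1/2})$.

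Now replace the $\Gamma_\beta$ by independent skew-symmetric Gaussian matrices $\widetilde\Gamma_\beta$ with off-diagonal entries of variance $1/N$. In the Wick expansion of the expected normalized trace, each
choice of block indices contributes at most $N^{-1-r/2}$ in modulus. As in the proof of Wigner's theorem, only the noncrossing pairings, with paired entries traversed in opposite directions,
leave $1+r/2$ free indices. They sum to $M$, so the expectation is $M+O_r(1/N)$. All these errors are uniform in $q$ and in the $D_i$.

Let $\phi(x)=\exp(2\pi{\rm i}\int_0^xd\rho)$ and $O_\beta=\phi({\rm i}\Gamma_\beta)$. Since $\phi(-x)=\overline{\phi(x)}$, the matrix $O_\beta$ is real orthogonal.
Approximate $\phi$ and $\overline\phi$ uniformly by polynomials on $[-3,3]$. This proves (b). The norms $\|\widetilde\Gamma_\beta\|_2$ have bounded moments and exceed $3$ with probability tending to $0$, so it also proves (a) with
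$\phi({\rm i}\widetilde\Gamma_\beta)$ in place of $W_\beta$.

The laws of $\phi({\rm i}\widetilde\Gamma_\beta)$ and $W_\beta$ are invariant under orthogonal conjugation, and both spectral distributions tend to the uniform law on the circle.
Put both matrices in real canonical form with sorted angles, and conjugate them by one independent Haar matrix. Under this coupling their Frobenius distance is $o(\sqrt N)$ in probability, which proves (a).
Finally, rational matrices are dense in the orthogonal group.
\end{proof}

The second construction removes superpositions of different vertices with a bounded number of matrices. It rests on the quantum expanders that come from
Cayley graphs \cite{harrow}. For $\Theta$ acting on $\bbC^{\cal X}\otimes\bbC^m$, let $\cD(\Theta)=\diag(m^{-1}\tr\Theta_{xx})_{x\in\cal X}\otimes I_m$.

\begin{lemma}\label{lm:twirl}
For every $\lambda>0$ there is an integer $K$ with the following property. Given a finite set $\cal X$ and an integer $m_0$, one can construct, in time polynomial in $\#\cal X$ and $m_0$,
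an $m\ge m_0$ and signed permutation matrices $T_1,\dots,T_K$ on $\bbC^{\cal X}\otimes\bbC^m$, block diagonal over $\cal X$, such that
$\cT(\Theta)=K^{-1}\sum_gT_g\Theta T_g^{\T}$ satisfies
$$
\|\cT(\Theta)-\cD(\Theta)\|_{\F}\le\lambda\|\Theta\|_{\F}\quad\mbox{for all $\Theta$}.
$$
\end{lemma}

\begin{proof}
It suffices to obtain $O(\lambda)$ with an absolute constant, for small $\lambda$. Let $2^r$ be the least power of two exceeding $\#\cal X$. Let $p$ be the least prime above $\max\{m_0,2^r/\lambda^2\}$, and put $m=p+1$.
The Cayley graphs of ${\rm SL}_2(\mathbb Z/p)$ for the two elementary unipotent matrices and their inverses have a spectral gap independent of $p$ \cite[section~4.4]{lubotzky}.
The group acts 2-transitively on the $m$ points of the projective line. Let $P$ be the permutation matrix of a lazy random walk of length $O(\log(1/\lambda))$.
Then $Z\mapsto\bbE PZP^{\T}$ is within $\lambda$, in operator norm, of the orthogonal projection onto the span of
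$E_1=I/\sqrt m$ and $E_2={\bf 11}^{\T}/m$. These are unit vectors with $\langle E_1,E_2\rangle=m^{-1/2}\le\lambda$.

Give each $x\in\cal X$ its own nonconstant row of the Walsh--Hadamard matrix of order $2^r$. Repeat it periodically along the diagonal of an $m\times m$ matrix $\Delta_x$. Then
$$
\langle E_1,\Delta_xE_1\Delta_{x'}\rangle=\delta_{xx'}+O(\lambda),\qquad\langle E_i,\Delta_xE_j\Delta_{x'}\rangle=O(\lambda)\quad\mbox{for $(i,j)\ne(1,1)$}.
$$
Let the $T_g$ be the matrices $\diag(P\Delta_xP')_{x\in\cal X}$, where $P$ and $P'$ run independently over all walks. On the $(x,x')$ block, $\cT$ then acts as
$\delta_{xx'}$ times the projection onto $E_1$, up to $O(\lambda)$.
\end{proof}

\subsection{The reduction}
A \emph{label cover} instance consists of a $d$-regular bipartite multigraph on $\cV\cup\cC$ and a map $\pi_e:[R]\to[R]$ for each edge. Its value $\val$ is the largest fraction of edges
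$e=(v,c)$ with $\pi_e(a(v))=\beta(c)$, over all labelings $a:\cV\to[R]$ and $\beta:\cC\to[R]$. For every $\zeta>0$ there are $R$ and $d$ for which it is NP-hard to distinguish
$\val=1$ from $\val\le\zeta^4$ \cite{almss,raz,feige}. The usual statement has constant left and right degrees $d_1$ and $d_2$. Taking $d_1$ copies of each left vertex and $d_2$ copies of each right
vertex makes the graph regular and preserves the value.

Split the edges into $d$ perfect matchings. Let $c_s(v)$ be the neighbor of $v$ in matching $s$, and let $\pi_{vs}$ be the map on that edge.
Apply Lemma~\ref{lm:twirl} with ${\cal X}=\cV\times[R]$, and put $q=m\,\#\cV=m\,\#\cC$. A \emph{seed} is a triple $h=(s,g,\chi)\in[d]\times[K]\times\{\pm1\}^R$.
The number $N_0$ of seeds does not depend on the size of the instance. For $\beta\in[R]$ define the $q\times Rq$ matrix $M_{h\beta}=E_{s\chi\beta}T_g$, where
$$
E_{s\chi\beta}(e_{(v,a)}\otimes z)=\begin{cases}\chi_a\,e_{c_s(v)}\otimes z,&\mbox{if $\pi_{vs}(a)=\beta$},\\0,&\mbox{otherwise}.\end{cases}
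$$
Then $\|M_{h\beta}\|_2\le\sqrt R$. Since $c_s$ is injective and the signs $\chi_a$ are independent, a uniformly random seed satisfies
\begin{equation}\label{eq:iso}
\bbE_h\sum_\beta M_{h\beta}^{\T}M_{h\beta}=I .
\end{equation}
Let $N$ be a multiple of $N_0$, let $h_1,\dots,h_N$ list all seeds equally often, and put $n=Nq$. Define
\begin{equation}\label{eq:X}
M_\beta=\diag(M_{h_1\beta},\dots,M_{h_N\beta}),\qquad X(W)=\sum_{\beta=1}^R(W_\beta\otimes I_q)\,M_\beta\,(W_0\otimes I_{Rq}).
\end{equation}
For any orthogonal $W_0,\dots,W_R$ we have $\|X(W)\|_2^2\le R^3$.

\begin{lemma}\label{lm:sound}
For every $\epsilon\in(0,1)$ there is a $\zeta>0$ with the following property. Suppose that $\val\le\zeta^4$, and that $\lambda$ and $1/N$ are small enough in terms of $\epsilon$ and $R$.
Then every fixed $\Theta\succeq0$ of order $Rn$ with $\tr\Theta^{2/3}\le n$ satisfies
$$
\bbE\|X(W)\Theta^{1/2}\|_{\tr}\le(\alpha+5\epsilon)n .
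$$
\end{lemma}

\begin{proof}
By \eqref{eq:iso}, $\bbE X(W)^{\T}X(W)=I$. Let $\Lambda=\epsilon^{-6}$ and let $\Theta_>$ be the spectral part of $\Theta$ above $\Lambda$. By concavity,
$\bbE\|X(W)\Theta_>^{1/2}\|_{\tr}\le\tr\Theta_>^{1/2}\le\Lambda^{-1/6}n=\epsilon n$. At this cost we may assume that $\|\Theta\|_2\le\Lambda$ and $\tr\Theta\le\Lambda n$.

\emph{Step 1: decoding.} Write $\cD(\av\Theta)=\diag(\theta_{va})\otimes I_m$. The average of $\sum_a\theta_{va}$ over $v\in\cV$ is at most $\Lambda$. Call $v$ \emph{heavy} if $\sum_a\theta_{va}>\zeta^{-2}$.
Let $p_c$ be the fraction of the edges at $c$ that come from heavy vertices, and let
$$
\mu_{c\beta}=\frac1d\sum_{\substack{e=(v,c)\\v\ \rm not\ heavy}}\ \sum_{a:\,\pi_e(a)=\beta}\theta_{va}.
$$
The average of $p_c$ is at most $\Lambda\zeta^2$. Give each $c$ a label that maximizes $\mu_{c\beta}$. Give each non-heavy $v$ a random label that equals $a$ with probability at least $\zeta^2\theta_{va}$.
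Since $\val\le\zeta^4$, the average of $\max_\beta\mu_{c\beta}$ over $c$ is at most $\zeta^2$.

Let $\Pi$ project onto the coordinates of those $c$ with $p_c+\max_\beta\mu_{c\beta}\le\zeta$. By Markov's inequality, $\rank(I-\Pi)\le(\Lambda+1)\zeta q$. Hence
\begin{equation}\label{eq:del}
\bbE\big\|(I_N\otimes(I-\Pi))X(W)\Theta^{1/2}\big\|_{\tr}\le\sqrt{(\Lambda+1)\zeta n\cdot\tr\Theta}\le2\Lambda\sqrt\zeta\,n .
\end{equation}

\emph{Step 2: the influences are small.} We condition on $W_0$ and use the notation of Lemma~\ref{lm:haar} with $A_\beta=M_\beta(W_0\otimes I)\Theta^{1/2}$.
By \eqref{eq:iso}, the mean of $S$ over $W_0$ is $\Theta$. Thus $\bbE\tr S\le\Lambda n$ and, by concavity, $\bbE\tr S^{2/3}\le n$.

Let $\Theta_j'$ be the $j$th diagonal block of $(W_0\otimes I)\Theta(W_0\otimes I)^{\T}$. The $j$th diagonal block $Z$ of $\Xi_\beta$ satisfies both $Z\preceq I$ and
$Z\preceq M_{h_j\beta}\Theta_j'M_{h_j\beta}^{\T}$. Let $P$ project onto the coordinates of the non-heavy vertices. Let $Q_j$ project onto the coordinates of those $c$ that the seed $h_j$ matches to heavy vertices.
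Then $(I-Q_j)M_{h_j\beta}=M_{h_j\beta}P$, and therefore
$$
Z\preceq2Q_jZQ_j+2(I-Q_j)Z(I-Q_j)\preceq2Q_j+2M_{h_j\beta}P\Theta_j'PM_{h_j\beta}^{\T}.
$$
Average this over $j$. Replace $\Theta_j'$ by $\av\Theta$ using \eqref{eq:var}, and then replace $\cT$ by $\cD$ using Lemma~\ref{lm:twirl}. We obtain
$$
\av(\Xi_\beta)\preceq2\diag(p_c+\mu_{c\beta})_{c\in\cC}\otimes I_m+2F_\beta,\qquad
\bbE\|F_\beta\|_{\F}\le R^{3/2}\Lambda\big(\lambda+\sqrt{2/N}\big)\sqrt q .
$$
Taking the inner product with $\Pi\av(\Xi_\beta)\Pi$ gives
$\|\Pi\av(\Xi_\beta)\Pi\|_{\F}^2\le2\zeta\tr\av(\Xi_\beta)+2\sqrt q\,\|F_\beta\|_{\F}$.
Also $\sum_\beta\tr\av(\Xi_\beta)\le\tr S/N$. Hence $\bbE\nu^2\le3\zeta\Lambda$ once $\lambda$ and $1/N$ are small in terms of $R$, $\zeta$ and $\Lambda$.

\emph{Step 3.} Apply Lemma~\ref{lm:haar} with $\epsilon/\Lambda$ in place of $\epsilon$, average over $W_0$, and add \eqref{eq:del}:
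$$
n^{-1}\bbE\|X(W)\Theta^{1/2}\|_{\tr}\le\alpha+3\epsilon+C_{\epsilon/\Lambda}\big(\Lambda\sqrt{3\zeta}+\Lambda/N\big)+2\Lambda\sqrt\zeta .
$$
This is at most $\alpha+4\epsilon$ when $\zeta$ and $1/N$ are small in terms of $\epsilon$ alone.
\end{proof}

\begin{theorem}\label{thm:hard}
For every $\epsilon_0>0$ there is an $N$ for which the following problem is NP-hard. Given $N$ rational symmetric positive semidefinite matrices of order $n$, with $k=n$ and all $k_i=1$,
distinguish between
\begin{enumerate}[{\rm (a)}]
\item $f(U,U)\ge n$ for some real orthogonal $U$;
\item $f(U,V)\le(\alpha^4+\epsilon_0)n$ for all complex unitary $U$ and $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\epsilon\in(0,1)$ with $(\alpha+8\epsilon)^4\le\alpha^4+\epsilon_0$. Lemma~\ref{lm:sound} determines $\zeta$. This determines $R$ and $d$, and then $\lambda$ and $N_0$.
Last, take $N$ large and $O_0,\dots,O_R$ from Lemma~\ref{lm:free}, with a product length and an accuracy that depend only on $\epsilon$ and $R$ and are specified below.
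None of these choices depends on the label cover instance. Split $X=X(O)=[X_1,\dots,X_N]$ into blocks of $Rq$ columns, and output
$$
B_\ell=X_\ell X_\ell^{\T}\qquad(1\le\ell\le N).
$$
This takes deterministic polynomial time.

\emph{Suppose that $\val=1$}, and let $a(\cdot),\beta(\cdot)$ satisfy all edges. Define $J(e_v\otimes z)=e_{(v,a(v))}\otimes z$, and let $\Pi_\beta$ project onto the coordinates of the vertices $c$ labeled $\beta$.
Then $M_{h\beta}J=\Pi_\beta\Sigma_h$ for a signed permutation matrix $\Sigma_h$. Hence
$$
U:=X(I_N\otimes J)=\Big(\sum_\beta O_\beta\otimes\Pi_\beta\Big)\diag(\Sigma_{h_1},\dots,\Sigma_{h_N})\,(O_0\otimes I_q)
$$
is a product of three orthogonal matrices. Each of its columns is $u=X_\ell y$ for some $\ell$ and some unit vector $y$. Thus
$u^{\T}B_\ell u=|X_\ell^{\T}u|^2\ge(y^{\T}X_\ell^{\T}u)^2=1$, which gives (a).

\emph{Suppose that $\val\le\zeta^4$.} Since $B_\ell\succeq0$, the Cauchy--Schwarz inequality gives
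\begin{equation}\label{eq:cs}
f(U,V)^2\le f(U,U)\,f(V,V).
\end{equation}
So it suffices to bound $F=f(U,U)$ for a unitary $U=[u_1,\dots,u_n]$. We may assume $F\ge n/2$. Put
$$
z_{i\ell}=X_\ell^{\T}u_i,\qquad y_{i\ell}=(n/F)^{3/4}|z_{i\ell}|^2z_{i\ell},\qquad
\Theta=\diag\Big(\sum_iy_{i\ell}y_{i\ell}^{\HH}\Big)_{\ell\in[N]} .
$$
Then $F=\sum_{i,\ell}|z_{i\ell}|^4$. The function $Z\mapsto\tr Z^{2/3}$ is subadditive on positive semidefinite matrices, so
$\tr\Theta^{2/3}\le\sum_{i,\ell}|y_{i\ell}|^{4/3}=n$. From $\|X\|_2^2\le R^3$ we get $\|\Theta\|_2\le4R^9$ and $\sum_\ell|y_{i\ell}|\le2R^{9/2}$.

Let $H=(\epsilon^2I+X\Theta X^{\T})^{1/2}$ and $x_i=\sum_\ell X_\ell y_{i\ell}$. Then $\sum_iu_i^{\HH}x_i=n^{3/4}F^{1/4}$, and so
\begin{align}
2n^{3/4}F^{1/4}&\le\sum_i\big(u_i^{\HH}Hu_i+x_i^{\HH}H^{-1}x_i\big)\nonumber\\
&\le\tr H+\tr(H^{-1}X\Theta X^{\T})+4R^9n\max_{\ell\ne\ell'}\|X_\ell^{\T}H^{-1}X_{\ell'}\|_2 .\label{eq:dual}
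\end{align}
The second term is at most $\tr H$.

Approximate $(\epsilon^2+x)^{\pm1/2}$ uniformly by polynomials on $[0,4R^{12}]$. The matrices $\Theta$ and $M_\beta$ are block diagonal, with norms bounded in terms of $R$; pad their blocks with zeros to order $Rq$.
By \eqref{eq:X}, both $H$ and $X^{\T}H^{-1}X$ are then approximated by linear combinations of products as in Lemma~\ref{lm:free}. The number of these products, their lengths and their coefficients are bounded in terms of $\epsilon$ and $R$.
So the parameters of that lemma can be chosen, independently of $U$ and of the instance, such that the last term of \eqref{eq:dual} is at most $\epsilon n$ and
$$
\tr H\le\bbE\tr\big(\epsilon^2I+X(W)\Theta X(W)^{\T}\big)^{1/2}+\epsilon n\le\bbE\|X(W)\Theta^{1/2}\|_{\tr}+2\epsilon n .
$$
Here $\Theta$ does not depend on $W$, so Lemma~\ref{lm:sound} gives $\tr H\le(\alpha+7\epsilon)n$. By \eqref{eq:dual}, $(F/n)^{1/4}\le\alpha+8\epsilon$, which gives (b).
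\end{proof}

\subsection{Extensions}\label{ssec:ext}
Principal joint block diagonalization \cite{llwz} maximizes $f(U,U)$ over $\STM{k}{n}$ for Hermitian $B_\ell$.

\begin{corollary}
For Hermitian positive semidefinite $B_\ell$, the guarantee of Theorem~\ref{thm:alg} (with $N$ and $b$ fixed) and the hardness in Theorem~\ref{thm:hard} also hold for maximizing $f(U,U)$.
\end{corollary}

\begin{proof}
We have $\|U_i^{\HH}B_\ell V_i\|_{\F}^2=\langle B_\ell^{1/2}U_iU_i^{\HH}B_\ell^{1/2},B_\ell^{1/2}V_iV_i^{\HH}B_\ell^{1/2}\rangle$, so \eqref{eq:cs} holds for every $\tau_k$.
Hence the two maxima agree, and one of $(U,U)$ and $(V,V)$ is at least as good as $(U,V)$.
\end{proof}

We turn to the two restrictions in Theorem~\ref{thm:alg}. For $k=1$ and real $B_\ell=a_\ell a_\ell^{\T}$, the value $f_*$ is the fourth power of the $2\to4$ norm of the matrix with rows $a_\ell^{\T}$.
When $N$ is part of the input, this norm has no polynomial-time constant-factor approximation under the Exponential Time Hypothesis \cite{bbhksz}.

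For large blocks we use the Small-Set Expansion Hypothesis \cite{rs}. It asserts that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard.
Given the adjacency matrix $A$ of a $d$-regular graph on $\cV$, and $s=\delta\,\#\cV$, distinguish whether the maximum of ${\bf 1}_S^{\T}A{\bf 1}_S$ over sets $S$ of $s$ vertices is at least $(1-\eta)ds$ or at most $\eta ds$.

\begin{theorem}\label{thm:sse}
Assume the Small-Set Expansion Hypothesis. For every $\epsilon>0$ there is an $N$ for which it is NP-hard to approximate $f_*$ within the ratio $\epsilon$, when $t=1$ and $k$ is part of the input.
\end{theorem}

\begin{proof}
We may assume $s\ge2$. Apply Lemma~\ref{lm:twirl} with ${\cal X}=\cV$, $\lambda=\eta$ and $m_0=d$. Let $G$ be a partial permutation matrix on $\bbC^{\cV}\otimes\bbC^m$ with $\lfloor m/d\rfloor A_{uv}$ ones in its $(u,v)$ block.
Take the $N=K^2$ matrices $T_g^{\T}GT_{g'}$, and let $k=sm$. With $P=UU^{\HH}$ and $Q=VV^{\HH}$ we have $f(U,V)/N=\langle\cT(P),G\cT(Q)G^{\T}\rangle$. Therefore
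$$
\big|f(U,V)/N-\lfloor m/d\rfloor\,x^{\T}Ay\big|\le2\eta k,\qquad\mbox{where }x_u=\tr(P_{uu})/m,\quad y_u=\tr(Q_{uu})/m .
$$
In the first case of the hypothesis, $P=Q=\diag({\bf 1}_S)\otimes I_m$ gives $f_*/N\ge(1-5\eta)k/2$.

In the second case, note that $x$ and $y$ are convex combinations of indicators of $s$-sets. For $s$-sets $S$ and $S'$, a random $s$-subset of $S\cup S'$ contains any given pair of its vertices with probability at least $1/6$.
Hence ${\bf 1}_S^{\T}A{\bf 1}_{S'}\le6\eta ds$, and $f_*/N\le8\eta k$. The ratio of the two bounds tends to $0$ with $\eta$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
With the number of matrices and the block sizes bounded by arbitrary constants, the approximation threshold of \pjbsvd\ is $(8/(3\pi))^4$, unless ${\rm NP}\subseteq{\rm BPP}$.
Algorithm~\ref{alg:main} provides a starting point from which the Gauss--Seidel NPDo iteration of \cite{lwy} retains this ratio up to $\epsilon$. No polynomial-time method can guarantee a larger constant for all $N$.

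The algorithm is not meant for practical use as it stands, since its nets and its treatment of the heavy blocks are very expensive. Two questions are left open.
One is the best ratio for a specific $N\ge2$. The other is its order of magnitude in $N$ when the blocks are unrestricted: it is at least $1/N$, and by Theorem~\ref{thm:sse} it tends to $0$ under the
Small-Set Expansion Hypothesis.

\end{document}
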